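# Minimax Rates for Structured Prediction with Unlabeled Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structured prediction, outputs without inputs are often far cheaper than labeled pairs. Learning an output embedding from them helps in experiments, but the known excess-risk bounds show no gain in rate. We determine the minimax excess risk with $n$ pairs and $m$ unlabeled outputs, for kernel classes and for Hölder classes. When the noise is spread over many output directions, unlabeled outputs can pay for all of it, and the rate in $n$ becomes that of noiseless regression. In the standard attainable case, $n^{-1/4}$ becomes $n^{-1/2}$. The effect has a threshold, which we locate up to constants. On one side, the number of pairs needed for accuracy $\varepsilon$ drops by a factor $\varepsilon^{-2}$. On the other, even exact knowledge of the output distribution saves only a constant factor. Linear embeddings are optimal for kernel classes. For Hölder classes the optimal embedding is nonlinear, and a linear one can miss the entire gain even when chosen by an oracle.

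## 1 INTRODUCTION

Predicting an image, a set of tags or a molecule requires choosing among very many objects, each made of many parts. Output Kernel Regression (Weston et al., 2003; Brouard et al., 2016) maps these objects to a Hilbert space, solves a least-squares problem there, and decodes the result. Ciliberto et al. (2016, 2020) proved that it is consistent, with excess risk $O(n^{-1/4})$ when the regression function lies in the hypothesis space.

Brogat-Motte et al. (2020) proposed Output Embedding Learning (OEL), which learns the embedding from the pairs and from $m$ further outputs whose inputs are unknown. They formulated the problem for general embeddings and analyzed linear ones. Unlabeled outputs improve their experimental results, but their bound never falls below $n^{-1/4}$, whatever $m$ is. Related supervised methods improve constants through low rank (Luise et al., 2019; Brogat-Motte et al., 2022) or reduce computation through sketching (El Ahmad et al., 2024). This leaves two questions. How many pairs can unlabeled outputs replace? Is a linear embedding the right way to use them?

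Output-only data have been studied with other aims. Xie et al. (2021) show that a pretrained denoiser lowers the norm needed to represent a predictor. Chong and Feng (2026) use unpaired responses for conditional generation. Unmatched regression relies on deconvolution with a known noise law, in monotone or linear models (Rigollet and Weed, 2019; Azadkia and Balabdaoui, 2024). To our knowledge, none of these works gives a minimax rate for structured prediction in both sample sizes.

We answer both questions by using the embedding to *denoise the training outputs*. The noise is split into a structured part of variance $v$ and a diffuse part of variance proxy $\tau$ in each direction. Both laws are unknown. For outputs with $K$ conditionally independent parts, $\tau=1/K$, although the total noise variance is of order one. Our contributions are the following.

- For smoothness $\alpha$ and $\theta=\alpha/(2\alpha+1)$, we prove that the minimax structured excess risk has order
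$$n^{-\alpha}+\Big(\frac vn+\frac1{n+m}\Big)^{\theta}+\min\{n^{-\theta},\Phi(\tau)\}.\tag{1}$$
Here $\Phi(\tau)=\tau^\theta$ for kernel classes ($\alpha\ge1/2$), and $\Phi(\tau)=\sqrt{\tau\log(e/\tau)}$ for Hölder classes ($\alpha<1/2$). The bounds match up to constants, except for a logarithmic factor in the first term when $\alpha>1/2$.
- We give an estimator attaining these rates, with an excess-risk bound valid for every distribution and every bounded output kernel.
- We show that OEL, and every other linear transformation of a supervised regression estimate, can remain at the supervised rate $n^{-\theta}$ when (1) is polynomially smaller.
- We give a convex variant that attains the Hölder rate when $\tau$ is small enough, including in cases where all these linear methods fail.

## 2 DENOISING OUTPUT EMBEDDINGS

**Notations:** $\mathcal X$ is the input space and $\mathcal Y$ is a finite output space. The input and output kernels have feature maps $\phi:\mathcal X\to\mathcal H_x$ and $\psi:\mathcal Y\to\mathcal H_y$, with values in the unit balls of separable Hilbert spaces. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ is the operator norm. A centered random vector $\xi$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{s\|u\|^2/2}$ for all $u$.

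### 2.1 Introducing the noise split

Let $(X,Y)\sim\rho$. The risk of $f:\mathcal X\to\mathcal Y$ is $\mathcal R(f)=\mathbb E\|\psi(f(X))-\psi(Y)\|^2$. Set
$$h^*(x)=\mathbb E[\psi(Y)\mid X=x],\qquad \operatorname{dec}(z)\in\arg\min_{y\in\mathcal Y}\|z-\psi(y)\|.$$
The predictor $f^*=\operatorname{dec}\circ h^*$ is optimal, and we write $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$. The upper bounds use finiteness of $\mathcal Y$ only to define $\operatorname{dec}$. They also hold for compact metric $\mathcal Y$ and continuous $\psi$.

We observe $n$ i.i.d. pairs $(x_i,y_i)$ and, independently, $m$ i.i.d. outputs $y_{n+1},\dots,y_M$ from the output marginal. Here $M=n+m$.

**Definition 2.1.** A *$(\tau,v)$-split* of $\rho$ is an unobserved variable $W$, jointly distributed with $(X,Y)$, such that the vectors
$$S=\mathbb E[\psi(Y)\mid X,W],\qquad \xi=\psi(Y)-S$$
satisfy two conditions almost surely:

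1. Given $(X,W)$, the vector $\xi$ is $\tau$-sub-Gaussian.
2. $\mathbb E\big[\|S-h^*(X)\|^2\mid X\big]\le v$.

The variable $W$ collects factors that move many parts of the output together, such as the style of a handwritten digit. Every distribution has a split, since $W=Y$ gives $\xi=0$ and $v=1$. The estimator never uses $W$.

### 2.2 Learning a piecewise linear embedding

Fix integers $q,r\ge1$. Using all $M$ outputs, we solve
$$\min_{F_1,\dots,F_q}\ \sum_{j=1}^M\min_{a\le q}\operatorname{dist}^2(\psi(y_j),F_a)\tag{2}$$
over linear subspaces of $\mathcal H_y$ of dimension at most $r$. This is the $k$-flats objective (Bradley and Mangasarian, 2000; Canas et al., 2012). We shuffle the outputs first, so that tie-breaking treats them alike.

The embedding $g(y)\in\mathbb R^p$, with $p=qr$, has $q$ blocks. The block of the subspace nearest to $\psi(y)$ holds the coordinates of the projection onto it, and the other blocks vanish. A linear map $\tilde g$ recovers that projection. The *denoised targets* are $z_i=\tilde g(g(y_i))$.

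**Convex variant:** For $\kappa=\sqrt{2\tau\log(2M^2)}$, one may instead take $z_i=\sum_{j\ne i}\hat w_j\psi(y_j)$, where $\hat w$ minimizes
$$\Big\|\psi(y_i)-\sum_{j\ne i}w_j\psi(y_j)\Big\|^2+2\kappa\|w\|_1.\tag{3}$$
This is the self-representation step of sparse subspace clustering (Elhamifar and Vidal, 2013). Fefferman et al. (2026) also denoise through a convex relaxation, in a manifold model.

**Estimator:** With $K_x$ the input Gram matrix and $k_x=(\langle\phi(x_i),\phi(x)\rangle)_{i\le n}$, set
$$\hat h(x)=\sum_{i=1}^n\big[(K_x+n\lambda I)^{-1}k_x\big]_i\,z_i,\qquad \hat f=\operatorname{dec}\circ\hat h.\tag{4}$$
For the targets from (2), this is kernel ridge regression (KRR) of $g(Y)$ on $X$, followed by $\tilde g$. For $q=1$ it is the unsupervised form of OEL, run on the pooled outputs.

**Computational complexity.** Every step needs only kernel evaluations. Problem (2) is kernel PCA when $q=1$. For $q>1$ it is combinatorial, and we claim no efficient algorithm for it. Variant (3) consists of $n$ convex quadratic programs. With (2), decoding a point of $\mathbb R^p$ costs $O(p|\mathcal Y|)$ after preprocessing, as in OEL.

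## 3 THEORETICAL ANALYSIS

All proofs are in Section 6. We start from the $L^1$ form of the comparison inequality of Ciliberto et al. (2016).

**Lemma 3.1.** *For every measurable $h$, $\ \mathcal E(\operatorname{dec}\circ h)\le4\,\mathbb E\|h(X)-h^*(X)\|$.*

Fix a $(\tau,v)$-split with $\tau>0$, and let $S_j$ be the value of $S$ behind the $j$-th output. Define the denoising error and the approximation error by
$$\eta^2=\frac1n\sum_{i=1}^n\mathbb E\|z_i-S_i\|^2,\qquad D_{q,r}=\inf_{\dim F_a\le r}\mathbb E\min_{a\le q}\operatorname{dist}^2(S,F_a).$$

**Theorem 3.2 (Denoising).** *There is a universal constant $C$ such that the targets from (2) satisfy*
$$\eta^2\le C\Big(D_{q,r}+\frac{qr}{n+m}+\tau(r+\log q)\Big).\tag{5}$$
*The targets from (3) satisfy*
$$\eta^2\le C\inf_{q,r}\Big(D_{q,r}+\frac{qr}{n+m}+\sqrt{\tau r\log(2M)}\Big).\tag{6}$$

In (5), the cost of learning the subspaces is shared among all outputs. The last term is the cost of locating one output on them without seeing its input. Bounds of this form are known for structured matrices with independent noise entries (Gao et al., 2015; Klopp et al., 2019), and we follow their least-squares argument. Output kernels require a version that is dimension-free and allows dependent coordinates.

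We next transfer this bound to prediction. Let $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$ and
$$\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1},\qquad \mathcal A(\lambda)=\min_H\big\{\mathbb E\|H\phi(X)-h^*(X)\|^2+\lambda\|H\|^2\big\}.$$

**Theorem 3.3 (Excess-risk bound).** *There is a universal constant $C$ with the following properties. Let the targets $z_i$ in (4) depend arbitrarily on the data. If $\lambda\ge1/n$, then*
$$\mathbb E\,\mathcal E(\hat f)\le C\sqrt{\mathcal A(\lambda)+\frac{v\,\mathcal N(\lambda)}n+\eta^2}.\tag{7}$$
*Alternatively, let $\lambda,\omega\in(0,1]$ and $L\ge1$ satisfy $\langle\phi(X),(\Sigma+\lambda)^{-1}\phi(X)\rangle\le L$ almost surely and $n\ge CL\log\frac4{\lambda\omega}$. Then (7) holds with $4\omega$ added to its right side.*

Only the structured noise remains in the variance term. The regression can therefore be regularized much less than in supervised learning.

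We now define the classes on which these bounds are optimal. Fix an integer $r_0\ge1$.

**Assumption 1 (Noise).** *The distribution has a $(\tau,v)$-split in which $S-h^*(X)$ lies in an unknown subspace of dimension at most $r_0$.*

**Assumption 2 (Kernel class, $\alpha\ge1/2$).** *We have $h^*=H\phi$ with $\|H\|\le1$. Moreover, $\langle\phi(X),(\Sigma+\lambda)^{-1}\phi(X)\rangle\le\lambda^{-1/(2\alpha)}$ almost surely, for all $\lambda>0$.*

For $\alpha=1/2$ the second condition is automatic, and this is the attainability assumption of Brogat-Motte et al. (2020).

**Assumption 2′ (Hölder class, $\alpha=\beta/d<1/2$).** *Let $\mathcal X=[0,1]^d$, $\beta>0$ and $\ell=\lceil\beta\rceil-1$. A version of $h^*$ has all derivatives of order at most $\ell$ bounded by $1$ in norm. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$. The input distribution is arbitrary.*

The minimax excess risk is
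$$\mathfrak E(n,m)=\sup_{\text{spaces}}\ \inf_{\hat f}\ \sup_\rho\ \mathbb E\,\mathcal E(\hat f).$$
The outer supremum is over finite output spaces with their kernels and, under Assumption 2, over input spaces with their kernels. The learner knows these spaces and the class parameters. The inner supremum is over distributions satisfying the assumptions. From now on, constants depend only on $\alpha,\beta,d,r_0$.

**Theorem 3.4 (Minimax rate).** *Let $n\ge1$, $m\ge0$, $\tau\in(0,1]$, $v\in[0,1]$ and $\theta=\alpha/(2\alpha+1)$. Put*
$$\Phi(\tau)=\begin{cases}\tau^\theta&\text{under Assumptions 1 and 2,}\\ \sqrt{\tau\log(e/\tau)}&\text{under Assumptions 1 and 2}'.\end{cases}$$
*Then*
$$\mathfrak E(n,m)\asymp n^{-\alpha}+\Big(\frac vn+\frac1{n+m}\Big)^\theta+\min\{n^{-\theta},\Phi(\tau)\},$$
*except that for $\alpha>1/2$ the upper bound has $(\log(en)/n)^\alpha$ in place of $n^{-\alpha}$.*

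*The upper bound is attained by (4), with the targets from (2) if $\Phi(\tau)<n^{-\theta}$ and with $z_i=\psi(y_i)$ otherwise. Under Assumption 2 one can take $q=1$. The lower bound with $1/(n+m)$ removed holds even for learners that know both marginals of $\rho$ exactly.*

For $m=0$ the rate is $n^{-\theta}$ for every $\tau$ and $v$. This is the classical least-squares exponent (Caponnetto and De Vito, 2007). Thus the noise assumption alone brings no gain, and all of the improvement comes from the unlabeled outputs.

In the attainable case with $v=0$, the theorem reads
$$\mathfrak E(n,m)\asymp n^{-1/2}+(n+m)^{-1/4}+\min\{\tau,1/n\}^{1/4}.$$
Unsupervised OEL attains the improved rate with $\lambda=1/n$, rather than the usual $\lambda=n^{-1/2}$.

**Corollary 3.5 (All or nothing).** *Let $v=0$, and let $n(\varepsilon)$ be the least $n$ such that $\mathfrak E(n,m)\le\varepsilon$ for some $m$. There are $c,C>0$ such that, for $\varepsilon\le c$,*
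$$n(\varepsilon)\asymp\begin{cases}\varepsilon^{-1/\alpha}&\text{if }\Phi(\tau)\le c\varepsilon,\\ \varepsilon^{-2-1/\alpha}&\text{if }\Phi(\tau)\ge C\varepsilon.\end{cases}$$
*For $\alpha>1/2$, the first line holds up to a factor $\log(1/\varepsilon)$. In both cases, a total of order $\varepsilon^{-2-1/\alpha}$ outputs is necessary and sufficient.*

For Hölder classes the threshold is $1/\tau\asymp\varepsilon^{-2}\log(1/\varepsilon)$. Its exponent depends on neither the smoothness nor the input dimension. Linear embeddings cannot reach this threshold.

**Theorem 3.6 (Linear embeddings miss the gain).** *Let $\mathcal Y=\{\pm1\}^K$, $\psi(y)=y/\sqrt K$, $\tau=1/K$ and $v=0$. Let $\operatorname{dec}$ be the coordinatewise sign, with $\operatorname{sign}(0)=1$. There is $c>0$ such that, if $K\le cn^{1/(2\alpha+1)}$, every estimator $\tilde h:\mathcal X\to\mathbb R^K$ built from the $n$ pairs satisfies*
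$$\sup_\rho\ \mathbb E\inf_{A\in\mathbb R^{K\times K},\,b\in\mathbb R^K}\mathcal E\big(\operatorname{dec}\circ(A\tilde h+b)\big)\ge cn^{-\theta}.$$
*The supremum is over distributions satisfying Assumptions 1 and 2′.*

The infimum lies inside the expectation, so $A$ and $b$ may depend on all the data and on $\rho$ itself. The theorem covers OEL with any dimension, any mixing weight and any $m$. It also covers the estimators of Brogat-Motte et al. (2022) and El Ahmad et al. (2024).

**Remark 3.1 (Origin of the threshold).** The term $\Phi(\tau)$ comes from cutting a sphere into congruent convex cells. The output is uniform on the sphere, and the input names its cell. Rotating the cells changes the best predictor but neither marginal. With $N$ cells, our constructions hide a signal of size $\sqrt{\tau\log N}$. Kernel classes allow exponentially many cells, whereas Hölder classes allow polynomially many. Similar $\sqrt{\log N}$ barriers occur for Gaussian mixtures and list-decodable mean estimation (Regev and Vijayaraghavan, 2017; Diakonikolas et al., 2018).

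## 4 EXAMPLES

We report no experiments. Instead we compute $\tau$ in models of two tasks considered by Brogat-Motte et al. (2020).

### 4.1 Image reconstruction

Let $Y\in[0,1]^K$ be obtained by clipping $F(X,W)+\sigma G$, where $F$ is arbitrary and $G$ is an independent standard Gaussian vector. Take the Gaussian output kernel $\exp(-\|y-y'\|^2/2b^2)$. The map $y\mapsto\langle u,\psi(y)\rangle$ is $\|u\|/b$-Lipschitz, so Gaussian concentration gives $\tau=\sigma^2/b^2$. With the usual scaling $b^2\asymp K$, this is of order $\sigma^2/K$.

### 4.2 Multi-label classification

Take $\psi(y)=y/\sqrt K$ on $\{\pm1\}^K$, which gives four times the normalized Hamming loss. If the labels are independent given $(X,W)$, Hoeffding's lemma gives $\tau=1/K$.

Consider Lipschitz targets on $[0,1]^6$ with $v=0$, $K=\lfloor cn^{3/4}\rfloor$ and $m=\lceil n^{4/3}\rceil$. By Theorem 3.6, every supervised method has worst-case excess risk at least of order $n^{-1/8}$, even after an oracle linear transformation.

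Using (6) in the proof of Theorem 3.4 replaces $\Phi(\tau)$ by $(\tau\log 2M)^{1/4}$, which here is $o(n^{-1/6})$. The convex estimator therefore achieves $n^{-1/6}$. This is optimal, since the lower bound $n^{-\alpha}$ is proved on the same output space.

## 5 CONCLUSION

Below a threshold on $\tau$, unlabeled outputs are as useful as pairs for removing diffuse noise. Pairs are then needed only to cover the input space and to average out structured noise. Obtaining this gain can require a nonlinear embedding.

The gain concerns outputs that are large relative to the target accuracy. For fixed $\tau$ and $n\to\infty$, Theorem 3.4 shows that the supervised rate returns. We leave open adaptation to unknown class parameters, Hölder classes with $\beta\ge d/2$, the logarithm for $\alpha>1/2$, and whether the exact Hölder threshold can be reached in polynomial time.

## 6 Supplementary Materials

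Subsection 6.1 fixes notation, Subsection 6.2 proves the auxiliary lemmas, and Subsection 6.3 proves the results of Section 3.

### 6.1 Notations and definitions

- We attach to each observation its unobserved variables, so that $(x_j,W_j,y_j)_{j\le M}$ are i.i.d.
- $\mathbf\Psi,\mathbf S,\mathbf\Xi,\mathbf Z:\mathbb R^M\to\mathcal H_y$ have columns $\psi(y_j),S_j,\xi_j,z_j$. Thus $\mathbf\Psi=\mathbf S+\mathbf\Xi$.
- $\Sigma_n=\frac1n\sum_{i\le n}\phi(x_i)\otimes\phi(x_i)$, and $|H|_\lambda^2=\frac1n\sum_{i\le n}\|H\phi(x_i)\|^2+\lambda\|H\|^2$.
- $I(\cdot\,;\cdot)$ is mutual information, with natural logarithms.

### 6.2 Lemmas

The first lemma is a dimension-free bound on quadratic forms. Its decoupling step is standard (Rudelson and Vershynin, 2013).

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_M$ be independent and $\tau$-sub-Gaussian, with $\|\xi_j\|\le2$. Let $\mathcal B$ be a finite set of real matrices with $M$ rows and operator norm at most $1$. Then*
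$$\mathbb E\max_{B\in\mathcal B}\|\mathbf\Xi B\|^2\le8\max_{B\in\mathcal B}\|B\|^2+16\tau\log|\mathcal B|.$$

*Proof.* Fix $B$, with rows $b_j$. Let $\Lambda(t)=\mathbb Ee^{t\|\mathbf\Xi B\|^2}$, which is finite. For $J\subset[M]$ put $A_J=\sum_{j\in J}\xi_j\otimes b_j$. If $J$ is a uniformly random subset, expanding the square gives
$$\|\mathbf\Xi B\|^2\le4\|B\|^2+4\,\mathbb E_J\langle A_J,A_{J^c}\rangle.$$
We have $\langle A_J,A_{J^c}\rangle=\sum_{j\in J}\langle\xi_j,A_{J^c}b_j\rangle$ and $\sum_j\|A_{J^c}b_j\|^2\le\|A_{J^c}\|^2$. Integrating first over $(\xi_j)_{j\in J}$,
$$\mathbb Ee^{4t\langle A_J,A_{J^c}\rangle}\le\mathbb Ee^{8t^2\tau\|A_{J^c}\|^2}\le\Lambda(8t^2\tau).$$
The last step is Jensen's inequality, since $A_{J^c}$ is a conditional expectation of $\mathbf\Xi B$.

Take $t=1/(16\tau)$. Jensen's inequality over $J$ gives
$$\Lambda(t)\le e^{4t\|B\|^2}\Lambda(t/2)\le e^{4t\|B\|^2}\Lambda(t)^{1/2}.$$
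Hence $\Lambda(t)\le e^{8t\|B\|^2}$. Conclude with $\mathbb E\max_B\|\mathbf\Xi B\|^2\le t^{-1}\log\sum_B\mathbb Ee^{t\|\mathbf\Xi B\|^2}$. ∎

The denoised targets are dependent, so we need to compare empirical and population errors uniformly over all estimates.

**Lemma 6.2.** *There is $\zeta\ge0$, depending only on $x_1,\dots,x_n$, with $\mathbb E\zeta^2\le5/n$, such that for all Hilbert–Schmidt $H$,*
$$\mathbb E_X\|H\phi(X)\|\le\frac1n\sum_{i=1}^n\|H\phi(x_i)\|+2\zeta\|H\|.$$

*Proof.* Let
$$\zeta=\sup_{\|w\|\le1}\Big\{\mathbb E_X|\langle w,\phi(X)\rangle|-\frac1n\sum_i|\langle w,\phi(x_i)\rangle|\Big\}.$$
Symmetrization and contraction give $\mathbb E\zeta\le2/\sqrt n$. Changing one input changes $\zeta$ by at most $1/n$, so $\operatorname{Var}\zeta\le1/n$ by the Efron–Stein inequality.

Let $w$ be a centered Gaussian vector in $\mathcal H_x$ with covariance $H^*H$. Then $\|H\phi(x)\|=\sqrt{\pi/2}\,\mathbb E_w|\langle w,\phi(x)\rangle|$ and $\mathbb E\|w\|\le\|H\|$. Apply the definition of $\zeta$ to $w/\|w\|$, multiply by $\|w\|$, and average over $w$. ∎

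**Lemma 6.3 (Multiscale kernel).** *Suppose Assumption 2′ holds.*

1. *For each $j\ge0$ there is $h_j$, polynomial of degree at most $\ell$ on each dyadic cube of side $2^{-j}$, with $\sup_x\|h^*(x)-h_j(x)\|\lesssim2^{-j\beta}$.*
2. *If $2^{Jd}\le n$, there is a feature map with $\|\phi\|\le1$, depending only on $(J,\beta,d)$, for which $\mathcal N(1/n)\lesssim2^{Jd}$ and $\mathcal A(1/n)\lesssim2^{-2J\beta}$.*

*Proof.* Let $h_j$ be the Taylor polynomial at a corner $x_Q$ of each cube $Q$. The first claim follows from the scalar Taylor bound, after pairing with unit vectors.

For the second claim, put $w_j=2^{-(J-j)(d/2-\beta)}$. Use the features
$$c\sqrt{w_j}\,\mathbf 1_Q(x)\big(2^j(x-x_Q)\big)^a,$$
indexed by levels $0\le j\le J$, cubes $Q$ of level $j$, and multi-indices $|a|\le\ell$. Since $\beta<d/2$, the sum $\sum_jw_j$ is bounded, and a small $c$ gives $\|\phi\|\le1$. There are $O(2^{Jd})$ features, which bounds $\mathcal N$.

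Set $h_{-1}=0$. On each cube of level $j$, the polynomial $h_j-h_{j-1}$ is $O(2^{-j\beta})$ in supremum norm. By equivalence of norms on polynomials, so are its coefficients in the rescaled monomials. Hence $h_J=H\phi$ with
$$\|H\|^2\lesssim\sum_{j\le J}2^{j(d-2\beta)}/w_j\lesssim2^{J(d-2\beta)}\le n2^{-2J\beta}.\qquad∎$$

The remaining lemmas serve the lower bounds. The first is the information inequality of Russo and Zou (2016), in vector form.

**Lemma 6.4.** *If $U$ is $s$-sub-Gaussian and $F$ is a random vector with $\|F\|\le b$, then $\mathbb E\langle U,F\rangle\le b\sqrt{2sI(U;F)}$.*

*Proof.* The Donsker–Varadhan inequality, applied against the product of the marginals, gives $t\,\mathbb E\langle U,F\rangle\le I(U;F)+t^2sb^2/2$. Optimize over $t>0$. ∎

**Lemma 6.5 (Admissible targets).**

1. *Let $\alpha\ge1/2$. Let $X$ be a unit vector in $\mathbb R^k$ with $\mathbb EXX^\top=I/k$, and let $\phi(x)=k^{1/2-\alpha}x$. Every linear $h^*$ with $\mathbb E\|h^*(X)\|^2\le k^{-2\alpha}$ satisfies Assumption 2.*
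2. *For either regularity class, there is $c_0\in(0,1]$ with the following property. For every $P\ge1$, one can take $X$ uniform on $P$ points so that all assignments of values with $\|h^*(x)\|\le c_0P^{-\alpha}$ satisfy the assumption.*

*Proof.* For the first claim, $\Sigma=k^{-2\alpha}I$, so $\|H\|^2=k^{2\alpha}\mathbb E\|h^*(X)\|^2\le1$. Moreover,
$$\langle\phi(X),(\Sigma+\lambda)^{-1}\phi(X)\rangle\le\min\{k,k^{1-2\alpha}/\lambda\}\le\lambda^{-1/(2\alpha)},$$
by the geometric mean with weights $1-\frac1{2\alpha}$ and $\frac1{2\alpha}$.

For the second claim under Assumption 2, apply the first to the standard basis of $\mathbb R^P$. Under Assumption 2′, place the points at cell centers of a grid of mesh $1/\lceil P^{1/d}\rceil$. Interpolate with disjoint rescaled copies of a smooth bump. The Hölder norm is $O(P^{\beta/d}\max_x\|h^*(x)\|)$. ∎

The next lemma builds a signal that is invisible in both marginals. Let $\mathcal C\subset\mathbb R^k$ be either the *cube* $\{\pm1\}^k/\sqrt k$ or the *cross* $\{\pm e_1,\dots,\pm e_k\}$. For a standard Gaussian $G_k\in\mathbb R^k$, put $w=\mathbb E\max_{c\in\mathcal C}\langle c,G_k\rangle$. Then $w=\sqrt{2k/\pi}$ for the cube, and $w\asymp\sqrt{\log(2k)}$ for the cross.

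**Lemma 6.6 (Hidden signal).** *Let $K\ge\max\{k,2\}$ and $T\ge1$ be integers with*
$$24\,n\log|\mathcal C|\le KkT.\tag{8}$$
*There are a finite output space of unit vectors in $\mathbb R^K$, with $\psi(y)=y$, and a number $\delta$ with $\frac w{2\sqrt K}\le\delta\le w\sqrt{\frac\pi{2K}}$, for which the following holds. To each tuple $U=(U_1,\dots,U_T)$ of $K\times k$ matrices with orthonormal columns corresponds a distribution $\rho_U$, such that:*

1. *$X$ is uniform on $[T]\times\mathcal C$, and the law of $Y$ does not depend on $U$.*
2. *$h^*(t,c)=\delta U_tc$, and a constant $W$ gives a $(2/K,0)$-split.*
3. *Every learner with $n$ pairs and knowledge of both marginals has $\sup_U\mathbb E\,\mathcal E(\hat f)\ge\delta/2$.*

*Proof.* **[Construction]** Draw $t$ uniformly from $[T]$ and, independently, a standard Gaussian $G\in\mathbb R^K$. Set
$$V=G/\|G\|,\qquad c=\arg\max_{c'\in\mathcal C}\langle U_tc',V\rangle,\qquad X=(t,c).$$
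By symmetry, $X$ is uniform and $\mathbb E[G\mid X]=wU_tc$.

Let $\mu=\mathbb E\|G\|$, so that $\sqrt{2K/\pi}\le\mu\le\sqrt K$. The radius $\|G\|$ is independent of $(X,V)$. Therefore $\mathbb E[G\mid X,V]=\mu V$ and $\mathbb E[V\mid X]=(w/\mu)U_tc$.

**[Noise]** Given $X$, the vector $G$ is a standard Gaussian conditioned on a convex cone. Its exponential tilts are shifted standard Gaussians conditioned on the same cone. By the inequality of Brascamp and Lieb (1976), any such law has covariance at most $I$.

The Hessian of the conditional log-Laplace transform is thus at most $I$, so $G-\mathbb E[G\mid X]$ is conditionally $1$-sub-Gaussian. By Jensen's inequality, $V-\mathbb E[V\mid X]$ is conditionally $\mu^{-2}$-sub-Gaussian.

**[Finite output space]** Put $a=1/(40K)$, and let $\mathcal Y$ be a finite $a$-net of the unit sphere. The convex hull of the spherical cap $\{y:\langle y,V\rangle\ge1-2a\}$ contains the ball of radius $a$ around $(1-a)V$. Moving each point of the cap to its nearest net point lowers the support function by at most $a$. Hence $(1-a)V$ is a convex combination of the resulting net points, all of which lie within $2\sqrt a+2a\le4\sqrt a$ of it.

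Draw $Y$ from such a combination, chosen as a measurable function of $V$ alone. Then $h^*(t,c)=\delta U_tc$ with $\delta=(1-a)w/\mu$. By Hoeffding's lemma, the noise proxy is at most $\pi/(2K)+16a\le2/K$. This proves the first two claims.

**[Prior]** Let the $U_t$ be independent and Haar distributed. A standard Gaussian $K\times k$ matrix has polar decomposition $U_tR$, with $R$ independent of $U_t$ and $\mathbb ER=bI$. Its singular values satisfy
$$\mathbb E\sum s_i^2=Kk,\qquad\mathbb E\sum s_i^4=Kk(K+k+1).$$
Hölder's inequality gives $kb=\mathbb E\sum s_i\ge Kk/\sqrt{K+k+1}$, so $b^2\ge K/3$. Since $bU_t$ is a conditional expectation of the Gaussian matrix, $U$ is $(3/K)$-sub-Gaussian.

**[Risk]** The pairs $(t_j,y_j)$ of all observations are jointly independent of $U$. The only other data are $c_1,\dots,c_n\in\mathcal C$. Hence the data carry information at most $n\log|\mathcal C|$ about $U$.

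Put $F_t=\mathbb E_c[\hat f(t,c)c^\top]$. The functions $c\mapsto\sqrt k\,\langle c,e_i\rangle$ are orthonormal under the uniform law on $\mathcal C$, so Bessel's inequality gives $\|F_t\|^2\le1/k$. By Lemma 6.4 and (8),
$$\mathbb E\langle U_tc,\hat f(t,c)\rangle=\frac1T\,\mathbb E\sum_t\langle U_t,F_t\rangle\le\sqrt{\frac{6n\log|\mathcal C|}{KkT}}\le\frac12.$$
The best net point has inner product at least $1-a$ with $U_tc$. The average excess risk is therefore at least $2\delta(1-a-\frac12)\ge\delta/2$. ∎

### 6.3 Theorems

**Proof of Lemma 3.1.** Fix $x$, and put $a=\psi(\operatorname{dec}h(x))$ and $b=\psi(f^*(x))$. The conditional excess risk is
$$\|h^*-a\|^2-\|h^*-b\|^2=\|h-a\|^2-\|h-b\|^2+2\langle h-h^*,a-b\rangle\le4\|h-h^*\|.\qquad∎$$

**Proof of Theorem 3.2.** By exchangeability, $\eta^2=\mathbb E\|\mathbf Z-\mathbf S\|^2/M$ for both procedures. We condition on $(x_j,W_j)_{j\le M}$ and average at the end. The $\xi_j$ then satisfy the hypotheses of Lemma 6.1.

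For a labeling $\pi:[M]\to[q]$, let $\mathcal M_\pi$ be the set of operators whose columns in each group span a space of dimension at most $r$. Let $\mathbf S_\pi$ be a closest point to $\mathbf S$ in $\mathcal M_\pi$. Let $\mathbf S_0$ be the closest of the $\mathbf S_\pi$, and put $a=\|\mathbf S_0-\mathbf S\|$. Projecting each $S_j$ onto the nearest of $q$ fixed subspaces shows that, unconditionally, $\mathbb Ea^2\le MD_{q,r}$.

**[Bound (5)]** The operator $\mathbf Z$ is a closest point to $\mathbf\Psi$ in $\bigcup_\pi\mathcal M_\pi$. With $R=\|\mathbf Z-\mathbf S\|$, this gives
$$R^2\le a^2+2\langle\mathbf\Xi,\mathbf Z-\mathbf S\rangle-2\langle\mathbf\Xi,\mathbf S_0-\mathbf S\rangle.\tag{9}$$
The last term has mean zero. Choose $\pi$ with $\mathbf Z\in\mathcal M_\pi$. Then $\|\mathbf S_\pi-\mathbf S\|\le R$ and $\|\mathbf Z-\mathbf S_\pi\|\le2R$. We treat these two differences separately.

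First, $\langle\mathbf\Xi,\mathbf S_\pi-\mathbf S\rangle\le R\,\Gamma_1$, where, with $0/0=0$,
$$\Gamma_1=\max_{\pi'}\frac{|\langle\mathbf\Xi,\mathbf S_{\pi'}-\mathbf S\rangle|}{\|\mathbf S_{\pi'}-\mathbf S\|}.$$
This is the largest absolute value of $q^M$ variables that are each $\tau$-sub-Gaussian. Hence $\mathbb E\Gamma_1^2\le C\tau(1+M\log q)$.

Second, $\mathbf Z-\mathbf S_\pi$ has rank at most $2r$ on each group. Let $\mathcal B_\pi$ be the set of $M\times2qr$ matrices of operator norm at most $1$ that are block diagonal along $\pi$, with $2r$ columns per block. Choose $B\in\mathcal B_\pi$ whose blocks hold orthonormal bases of the row spaces of $\mathbf Z-\mathbf S_\pi$, padded with zero columns. Then $\mathbf Z-\mathbf S_\pi=(\mathbf Z-\mathbf S_\pi)BB^\top$, and so
$$\langle\mathbf\Xi,\mathbf Z-\mathbf S_\pi\rangle\le2R\,\Gamma_2,\qquad\Gamma_2=\max_{\pi'}\sup_{B\in\mathcal B_{\pi'}}\|\mathbf\Xi B\|.$$

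Each $\mathcal B_{\pi'}$ is the unit ball of a normed space of dimension $2rM$. It has a $\frac12$-net with at most $5^{2rM}$ points. The supremum of the seminorm $B\mapsto\|\mathbf\Xi B\|$ is at most twice its maximum on this net. Since $\|B\|^2\le2qr$, Lemma 6.1 gives
$$\mathbb E\Gamma_2^2\le64qr+64\tau M(\log q+2r\log5).$$

Finally, $2\langle\mathbf\Xi,\mathbf Z-\mathbf S\rangle\le R^2/2+2(\Gamma_1+2\Gamma_2)^2$. Insert this into (9) and take expectations.

**[Bound (6)]** The vector $\xi_i$ is independent of the other outputs. Hence $\max_{j\ne i}|\langle\xi_i,\psi(y_j)\rangle|\le\kappa$ with probability at least $1-1/M$. On this event, optimality in (3) gives, for every $w$ with $w_i=0$,
$$\begin{aligned}\|z_i-S_i\|^2&\le\|\mathbf\Psi w-S_i\|^2+2\langle\xi_i,\mathbf\Psi(\hat w-w)\rangle+2\kappa(\|w\|_1-\|\hat w\|_1)\\&\le\|\mathbf\Psi w-S_i\|^2+4\kappa\|w\|_1.\end{aligned}$$
Off this event, comparison with $w=0$ gives $\|z_i-\psi(y_i)\|\le1$, and so $\|z_i-S_i\|\le3$.

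Let $\Pi$ be the block diagonal orthogonal projection of $\mathbb R^M$ onto the row spaces of the groups of $\mathbf S_0$. Then $\mathbf S_0\Pi=\mathbf S_0$ and $\operatorname{tr}\Pi\le qr$. Cauchy–Schwarz in each block gives $\sum_{i,j}|\Pi_{ij}|\le M\sqrt r$.

Take as comparison vectors the columns of $\Omega=\Pi-\operatorname{diag}\Pi$. We have
$$\mathbf\Psi\Omega-\mathbf S=(\mathbf S_0-\mathbf S)(I-\Pi)+\mathbf\Xi\Pi-\mathbf\Psi\operatorname{diag}\Pi.$$
The three terms have expected squared norms at most $a^2$, $4qr$ and $qr$. Thus
$$\mathbb E\|\mathbf Z-\mathbf S\|^2\le3a^2+15qr+4\kappa M\sqrt r+9.$$
Procedure (3) does not depend on $(q,r)$, so we may take the infimum. ∎

**Proof of Theorem 3.3.** Let $\mathsf R(u)$ be the KRR operator fitted to targets $u=(u_i)_{i\le n}$, so that $\hat h=\mathsf R(z)\phi$. Give $\mathcal H_y^n$ the squared norm $\frac1n\sum_i\|u_i\|^2$. Ridge regression orthogonally projects $(u,0)$ onto the subspace of pairs $((H\phi(x_i))_i,\sqrt\lambda H)$. Hence $\mathsf R$ is linear and, for every $H_0$,
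$$|\mathsf R(u)-H_0|_\lambda^2\le\frac1n\sum_i\|u_i-H_0\phi(x_i)\|^2+\lambda\|H_0\|^2.\tag{10}$$
Let $H_0$ attain $\mathcal A(\lambda)$, and put $\nu_i=S_i-h^*(x_i)$.

**[Bias and denoising]** We have $z_i-\nu_i=h^*(x_i)+(z_i-S_i)$. Thus (10) gives
$$\mathbb E|\mathsf R(z-\nu)-H_0|_\lambda^2\le2\eta^2+2\mathcal A(\lambda).$$

**[Structured noise]** The projection property also gives
$$|\mathsf R(\nu)|_\lambda^2=\frac1n\sum_{i,j}\big[K_x(K_x+n\lambda I)^{-1}\big]_{ij}\langle\nu_i,\nu_j\rangle.$$
Given the inputs, the $\nu_i$ are independent and centered, with second moments at most $v$. Therefore
$$\mathbb E|\mathsf R(\nu)|_\lambda^2\le\frac vn\,\mathbb E\operatorname{tr}\Sigma_n(\Sigma_n+\lambda)^{-1}\le\frac{v\,\mathcal N(\lambda)}n,$$
by concavity of $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$.

**[Conclusion]** Put $D=\mathsf R(z)-H_0$. We have shown that
$$\mathbb E|D|_\lambda^2\le4\eta^2+4\mathcal A(\lambda)+2v\mathcal N(\lambda)/n.$$
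Lemma 3.1 gives $\mathcal E(\hat f)\le4\,\mathbb E_X\|D\phi(X)\|+4\sqrt{\mathcal A(\lambda)}$.

If $\lambda\ge1/n$, then $\|D\|\le\sqrt n\,|D|_\lambda$. Lemma 6.2 gives $\mathbb E_X\|D\phi(X)\|\le(1+2\sqrt n\,\zeta)|D|_\lambda$, and Cauchy–Schwarz proves (7).

For the second statement we use the operator Bernstein bound of Rudi et al. (2015, Proposition 8). Under the stated conditions on $L,n,\lambda,\omega$, it yields $\Sigma+\lambda\preceq2(\Sigma_n+\lambda)$ with probability at least $1-\omega$. The inequality is immediate when $\lambda>\|\Sigma\|_\infty$. On this event, $\mathbb E_X\|D\phi(X)\|\le\sqrt2\,|D|_\lambda$. Off it, $\mathcal E(\hat f)\le4$. ∎

**Proof of Theorem 3.4, upper bound.**

**[Regression]** We first tune the regression so that
$$\mathbb E\,\mathcal E(\hat f)\lesssim n^{-\alpha}+(v/n)^\theta+\eta,\tag{11}$$
with $(\log(en)/n)^\alpha$ as the first term when $\alpha>1/2$.

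Under Assumption 2, $\mathcal A(\lambda)\le\lambda$ and $\mathcal N(\lambda)\le\lambda^{-1/(2\alpha)}$. For $\alpha=1/2$, take $\lambda=\max\{1/n,(v/n)^{2\theta}\}$ in (7). For $\alpha>1/2$, take
$$\lambda=\max\big\{(C_1\log(en)/n)^{2\alpha},(v/n)^{2\theta}\big\},\qquad\omega=n^{-\alpha}.$$
For large $C_1$ the second part of Theorem 3.3 applies, unless $\lambda>1$, in which case (11) is trivial.

Under Assumption 2′, use $\lambda=1/n$ and the kernel of Lemma 6.3. Take the largest $J$ with $2^{Jd}\le\min\{n,(n/v)^{1/(2\alpha+1)}\}$. Then (7) gives (11).

**[No embedding]** Inequality (11) does not use the rank condition in Assumption 1. Apply it with the split $W=Y$ and targets $z_i=\psi(y_i)$, for which $v=1$ and $\eta=0$. The result is $O(n^{-\theta})$. This settles the case $\Phi(\tau)\ge n^{-\theta}$.

In the other case, it suffices to show that $\eta\lesssim M^{-\theta}+\Phi(\tau)$.

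**[Kernel class]** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. If $\sigma_k>0$, then $k/2\le\mathcal N(\sigma_k)\le\sigma_k^{-1/(2\alpha)}$. Thus $\sigma_k\le(2/k)^{2\alpha}$.

Take the image under $H$ of the span of the first $k$ eigenvectors, and add the subspace in Assumption 1. This shows that $D_{1,k+r_0}\le\sigma_{k+1}\lesssim k^{-2\alpha}$. By (5),
$$\eta^2\lesssim k^{-2\alpha}+k(1/M+\tau).$$
The choice $k=\lceil(1/M+\tau)^{-1/(2\alpha+1)}\rceil$ gives $\eta\lesssim M^{-\theta}+\tau^\theta$.

**[Hölder class]** Take $q=2^{jd}$ and $r=\binom{d+\ell}d+r_0$. For each dyadic cube, take the span of the coefficients of $h_j$ and add the subspace in Assumption 1. Lemma 6.3 gives $D_{q,r}\lesssim q^{-2\alpha}$. By (5),
$$\eta^2\lesssim q^{-2\alpha}+q/M+\tau\log(eq).$$
The choice $q\asymp\min\{M^{1/(2\alpha+1)},\tau^{-1/(2\alpha)}\}$ gives $\eta\lesssim M^{-\theta}+\sqrt{\tau\log(e/\tau)}$. ∎

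**Proof of Theorem 3.4, lower bound.** It suffices to prove each term separately.

The first two constructions use $\mathcal Y=\{\pm1\}^K$, with $K=\lceil1/\tau\rceil$ and $\psi(y)=y/\sqrt K$. If $\mathbb E[Y\mid X=x]=\delta\sigma(x)$ with $\sigma(x)\in\{\pm1\}^K$, then
$$\mathcal E(f)=2\delta\big(1-\mathbb E\langle\sigma(X),f(X)\rangle/K\big).\tag{12}$$
We use two standard facts. Mutual information is at most the average Kullback–Leibler divergence to any fixed reference law. The divergence of a sign with mean $u$ from a fair sign is at most $u^2$.

**[Bound $(n+m)^{-\theta}$]** For $N\ge1$, set $P=\lceil(16N)^{1/(2\alpha+1)}\rceil$ and $\delta=c_0P^{-\alpha}\asymp N^{-\theta}$. Let $X$ be uniform on the $P$ points of Lemma 6.5. Draw $\sigma\in\{\pm1\}^{P\times K}$ uniformly. Given $X=x$, let the labels be independent with means $\delta\sigma_{x,l}$. These distributions have a $(\tau,0)$-split and belong to the class.

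A sample $\mathcal D$ of $N$ pairs satisfies
$$I(\sigma;\mathcal D)\le NK\delta^2\le PK/16.\tag{13}$$
Let $F\in\{\pm1\}^{P\times K}$ be a random table of predictions. Lemma 6.4 and (12) show that
$$I(\sigma;F)\le PK/8\quad\Longrightarrow\quad\mathbb E\,\mathcal E(F)\ge\delta.\tag{14}$$
Take $N=M$ and reveal the inputs of the unlabeled outputs. Data processing gives the bound.

**[Bound $n^{-\alpha}+(v/n)^\theta$]** Set
$$T=\big\lceil\min\{8n,(8n/v)^{1/(2\alpha+1)}\}\big\rceil,\qquad\delta=c_0(2T)^{-\alpha},\qquad a=\max\{\delta,\sqrt v\}.$$
Index the $2T$ points of Lemma 6.5 by $(t,s)\in[T]\times\{\pm1\}$. Draw $\sigma\in\{\pm1\}^T$ uniformly. Given $X=(t,s)$, let $W\in\{\pm a\}$ have mean $\delta s\sigma_t$. Given $(X,W)$, let the labels be independent with common mean $W$.

The structured noise is one-dimensional, with variance $a^2-\delta^2\le v$. So these distributions belong to the class. The variable $W$ is marginally symmetric, and hence neither marginal of $\rho$ depends on $\sigma$.

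Even if $W_1,\dots,W_n$ are revealed, the data carry information at most
$$n\delta^2/a^2\le\min\{n,\,nT^{-2\alpha}/v\}\le T/8.$$
Let $F_t\in[-1,1]$ be the average of $s\hat f_l(t,s)$ over $s$ and $l$. Lemma 6.4 gives $\mathbb E\langle\sigma,F\rangle\le T/2$. By (12), the average excess risk is at least $\delta\gtrsim n^{-\alpha}+(v/n)^\theta$.

**[Bound $\min\{n^{-\theta},\Phi(\tau)\}$, kernel class]** Apply Lemma 6.6 to the cube, with
$$T=1,\qquad K=\lceil\max\{2/\tau,17n\}\rceil,\qquad k=\lfloor K^{1/(2\alpha+1)}\rfloor.$$
Condition (8) holds because $24\log2<17$. Assumption 1 holds because $2/K\le\tau$. The target is linear in $c$, and $\delta^2\le k/K\le k^{-2\alpha}$, so Lemma 6.5 gives Assumption 2. The excess risk is at least
$$\delta/2\gtrsim\sqrt{k/K}\gtrsim K^{-\theta}\gtrsim\min\{n^{-\theta},\tau^\theta\}.$$

**[Bound $\min\{n^{-\theta},\Phi(\tau)\}$, Hölder class]** Apply Lemma 6.6 to the cross with $k=K$. Then $\delta\asymp b_K$, where $b_K=\sqrt{\log(2K)/K}$. The value of $\delta$ in that construction does not depend on $T$, so we may set
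$$T=\big\lfloor(c_0/\delta)^{1/\alpha}/(2K)\big\rfloor.$$
Since $1/\alpha>2$, there is a constant $K_0\ge2$ such that $T\ge1$ for all $K\ge K_0$. There are $P=2KT$ inputs, and $\delta\le c_0P^{-\alpha}$. Lemma 6.5 therefore gives Assumption 2′.

We have $KT\ge(c_0/\delta)^{1/\alpha}/4$, so (8) follows from $96nb_K^2\le(c_0/\delta)^{1/\alpha}$. As $2+1/\alpha=1/\theta$, this holds whenever $b_K\le c_1n^{-\theta}$, for a small constant $c_1$.

Choose the least integer $K\ge\max\{K_0,2/\tau\}$ with $b_K\le c_1n^{-\theta}$. Consecutive values of $b_K$ are comparable. Hence
$$\delta/2\gtrsim b_K\gtrsim\min\big\{n^{-\theta},\sqrt{\tau\log(e/\tau)}\big\}.$$

In the last three constructions both marginals are fixed. This proves the final assertion of the theorem. ∎

**Proof of Corollary 3.5.** By Theorem 3.4, $\mathfrak E(n,m)\le\varepsilon$ forces $n\gtrsim\varepsilon^{-1/\alpha}$ and $n+m\gtrsim\varepsilon^{-1/\theta}$. If $\Phi(\tau)\le c\varepsilon$, the upper bound shows that these orders suffice, with the stated logarithm when $\alpha>1/2$.

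If $\Phi(\tau)\ge C\varepsilon$ with $C$ large, the last term of (1) forces $n\gtrsim\varepsilon^{-1/\theta}$. This order suffices with $m=0$. Finally, $1/\theta=2+1/\alpha$. ∎

**Proof of Theorem 3.6.** Use the family in (13) with $N=n$, and include any internal randomness of $\tilde h$ in $\mathcal D$. Let $F$ be the prediction table for a best choice of $(A,b)$, given $\sigma$ and $\mathcal D$. Such a choice exists because there are finitely many tables.

Given $\mathcal D$, each column of $F$ labels the $P$ fixed points $\tilde h(x)\in\mathbb R^K$ by an affine halfspace. For small $c$ we have $K+1\le P/100$. Affine halfspaces have VC dimension $K+1$, so Sauer's lemma leaves at most $(eP/(K+1))^{K+1}$ possibilities for each column. The conditional entropy of $F$ given $\mathcal D$ is therefore at most
$$K(K+1)\log\frac{eP}{K+1}\le\frac{PK\log(100e)}{100}\le\frac{PK}{16}.$$
Adding (13) gives $I(\sigma;F)\le PK/8$. By (14), the average excess risk is at least $\delta\asymp n^{-\theta}$. ∎
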